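\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Optimal subgradient complexity for weakly convex functions\\ with a locally convex Moreau envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
Sousa Junior, Meireles, Lima and Silva showed that the proximal point algorithm converges locally on a weakly convex function whose Moreau envelope is convex near a stationary point. Their complexity bound counts exact proximal steps. We determine the cost of the problem when only subgradients, possibly noisy, are available. An inexact proximal algorithm reaches accuracy $\epsilon$ in function value with $\mathcal{O}(G^2R^2\epsilon^{-2})$ subgradients, where $G$ bounds the subgradients and $R$ the initial distance. The constant is absolute and no logarithm appears, so the bound matches the lower bound for convex functions. The subgradient method, although optimal for convex functions, needs $\Omega(\epsilon^{-3})$ iterations on this class with nonincreasing stepsizes. We also find an $\epsilon$-stationary point with $\mathcal{O}(\epsilon^{-2}\log^2(1/\epsilon))$ subgradients, whereas the optimal order for general weakly convex functions is $\epsilon^{-4}$.

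\section{Introduction}

The local theory of the proximal point algorithm does not require convexity. Pennanen \cite{Pennanen} and Iusem, Pennanen and Svaiter \cite{IPS} found that local monotonicity of a Yosida regularization is enough. Sousa Junior, Meireles, Lima and Silva \cite{SMLS} carried this idea over to weakly convex minimization. Assuming that the Moreau envelope is convex on a ball around a stationary point, they proved convergence to a local minimizer and an $\mathcal{O}(\epsilon^{-2})$ bound on the number of steps longer than $\epsilon$.

Their hypothesis has an intrinsic meaning. Khanh, Mordukhovich and Phat \cite{KMP} identified local convexity of the envelope with the \textit{variational convexity} of Rockafellar \cite{Rock19}. This property holds at tilt-stable minimizers, but it requires neither an isolated solution nor a growth condition. It says that the \textit{small} subgradients of the function are those of a convex function. An exact proximal step produces only small subgradients, so it cannot tell the two functions apart.

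The steps in \cite{SMLS} are exact (see Proposition 4.1 there), and each one solves a nonsmooth optimization problem. A method that only evaluates subgradients is in a different position. All the subgradients it sees may be large, and they may violate the subgradient inequality arbitrarily close to the solution. Our objective is to decide whether the convexity of the envelope is as good as convexity of the function for such methods.

The two neighboring classes are well understood. For convex functions, accuracy $\epsilon$ in value costs $\Theta(G^2R^2\epsilon^{-2})$ subgradients \cite{NY,WS}. A point where the gradient of the envelope has norm at most $\epsilon$ costs $\epsilon^{-2}$ up to logarithms, as shown in \cite{DD18} by the technique of \cite{AZ}. For weakly convex functions with a given initial gap, such a point costs $\mathcal{O}(\epsilon^{-4})$ subgradients \cite{DD19,DG}, and Li and Pan \cite{LP} recently proved that this order is optimal. We know of no earlier subgradient complexity result for the intermediate class. The closest tool is the multilevel estimator of the gradient of a convex function's envelope in \cite{Asi}, which needs randomization and loses logarithmic factors.

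We show that the intermediate class has the same dimension-free complexity as the convex one, up to an absolute constant. With $K$ inexact proximal steps of $m$ subgradients each, our algorithm satisfies
$$
\E\,|f(x^K)-f(\bar x)|\le 64\left(\frac{\|x^0-\bar x\|^2}{\gamma K}+\frac{\gamma G^2}{m}\right),
$$
where $\bar x$ is the stationary point and $\gamma$ is the parameter of the envelope (Theorem \ref{thm:main}). Constraints and noise are allowed, and the algorithm is deterministic when the subgradients are exact. We also prove convergence of the iterates (Theorem \ref{thm:conv}). For the stationarity measure of \cite{SMLS}, the order $\epsilon^{-2}$ survives up to a squared logarithm when every subgradient is counted (Theorem \ref{thm:stat}). The choice of algorithm matters: on a piecewise quadratic function of two variables in this class, the subgradient method needs $\Omega(\epsilon^{-3})$ iterations (Example \ref{ex:sub}).

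The main idea is to take proximal parameters much smaller than weak convexity demands. With $m$ subgradients, the gradient of an envelope is computed with an error of order $G/\sqrt m$, whatever the parameter $\lambda$. However, the result violates the convex subgradient inequality only by a slope of order $G\sqrt{\lambda/(\gamma m)}$. For $\lambda$ of order $\gamma/k$ this slope is $G/\sqrt{km}$, as if all the subgradients used so far had been spent on the $k$-th step. An extrapolation of the type introduced by G\"uler \cite{Guler} and Monteiro and Svaiter \cite{MS} compensates for the short steps. It also leaves a negative term that pays for the iterations at which convexity of the envelope gives no information. In the convex case, accelerated outer steps were combined with inner subgradient steps by Lan \cite{Lan}.

Section \ref{sec:pre} fixes the notation and the oracle. Section \ref{sec:exist} constructs the inexact proximal steps. Section \ref{sec:alg} contains the algorithm, the main theorems and the example, and Section \ref{sec:concl} closes the paper.

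\section{Preliminaries}\label{sec:pre}

\subsection{Basic notation}

We write $B[x,\delta]$ for a closed Euclidean ball, $\Pi_C$ for the projection onto a closed convex set $C$, and $\partial$ for the limiting subdifferential. Functions $\varphi:\R^n\to\R\cup\{+\infty\}$ are always proper and lower semicontinuous. The \textit{Moreau envelope} is
$$
e_\lambda\varphi(u):=\min_y\Big\{\varphi(y)+\frac1{2\lambda}\|y-u\|^2\Big\},
$$
and $P_\lambda\varphi(u)$ denotes the minimizer. In the complexity bounds of Section \ref{sec:alg}, the symbol $\mathcal{O}$ hides only absolute constants.

\subsection{Weak convexity and approximate subgradients}

Fix $\rho>0$. A function $\varphi$ is \textit{$\rho$-weakly convex} if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. For $x\in\dom\varphi$ and $\eta\ge0$, we write $g\in\partial_\eta\varphi(x)$ if
\begin{equation}\label{eq:approx}
\varphi(y)\ge\varphi(x)+\ip{g}{y-x}-\frac\rho2\|y-x\|^2-\eta\qquad\forall y\in\R^n.
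\end{equation}
For a $\rho$-weakly convex function, $\partial_0\varphi=\partial\varphi$.

\begin{definition}
A function $\varphi$ has a \emph{$G$-oracle} if $\varphi=\varphi_0+\psi$, where $\varphi_0:\R^n\to\R$ is $\rho$-weakly convex, $\psi$ is convex with an available proximal operator, and the following holds. A call at $y\in\dom\psi$ returns a random vector which, conditionally on the past, has mean in $\partial\varphi_0(y)$ and second moment at most $G^2$. The oracle is \emph{exact} if it has no noise.
\end{definition}

Adding $\frac\mu2\|\cdot-z\|^2$ to $\psi$, with $\mu\ge0$, preserves this property and the constant $G$. The next facts are standard; see, for instance, \cite[Lemma 2.5]{DD22}.

\begin{proposition}\label{prop:moreau}
Let $\varphi$ be $\rho$-weakly convex and $0<\lambda\le1/(2\rho)$. Then $P_\lambda\varphi$ is single-valued and $2$-Lipschitz, and $p=P_\lambda\varphi(u)$ if and only if $(u-p)/\lambda\in\partial\varphi(p)$. The envelope is $C^1$, with $\nabla e_\lambda\varphi(u)=(u-P_\lambda\varphi(u))/\lambda$.
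\end{proposition}

We also need an estimate of Br{\o}ndsted--Rockafellar type \cite{BR}.

\begin{lemma}\label{lem:BR}
In the setting of Proposition \ref{prop:moreau}, let $g\in\partial_\eta\varphi(x)$ and $p=P_\lambda\varphi(x+\lambda g)$. Then $\|x-p\|\le\sqrt{2\lambda\eta}$.
\end{lemma}

\begin{proof}
The vector $a=g+(x-p)/\lambda$ belongs to $\partial\varphi(p)$, so
$\varphi(x)\ge\varphi(p)+\ip{a}{x-p}-\frac\rho2\|x-p\|^2$.
Adding \eqref{eq:approx} with $y=p$ gives $(\lambda^{-1}-\rho)\|x-p\|^2\le\eta$.
\end{proof}

\section{The existence result}\label{sec:exist}

We first specify what is required of an inexact proximal step.

\begin{definition}
A random pair $(x,v)$ is a \emph{$\nu$-step} for $\varphi$ with center $c$ and parameter $\lambda$ if there are random $g$ and $\eta\ge0$ such that $g\in\partial_\eta\varphi(x)$ and
\begin{equation}\label{eq:step}
\E(v-g)=0,\qquad \E\|v-g\|^2\le\nu^2,\qquad \E\|x-c+\lambda v\|^2\le\lambda^2\nu^2,\qquad \E\,\eta\le\lambda\nu^2 .
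\end{equation}
\end{definition}

The quantities $g$ and $\eta$ are never computed. Such steps can be produced by weighted dual averaging \cite{Nesterov,Bach}, whose usual analysis we adapt to weak convexity and noise. The important point is that the cost does not depend on $\lambda$.

\begin{lemma}\label{lem:inner}
Let $\varphi=\varphi_0+\psi$ have a $G$-oracle, and let $c\in\R^n$, $0<\lambda\le1/(2\rho)$ and $m\ge1$. Starting from $s^1=0$, define for $i=1,\dots,m$
$$
y^i=P_\lambda\psi(c-\lambda s^i),\qquad s^{i+1}=s^i+\frac2{i+1}(\hat g^i-s^i),
$$
where $\hat g^i$ is the answer of the oracle at $y^i$. With $\theta_i=2i/(m(m+1))$, put
$$
x=\sum_{i=1}^m\theta_iy^i,\qquad y=P_\lambda\psi(c-\lambda s^{m+1}),\qquad v=\frac{c-y}{\lambda}.
$$
Then $(x,v)$ is a $\nu$-step with center $c$ and parameter $\lambda$, for $\nu=10G/\sqrt m$.
\end{lemma}

\begin{proof}
Let $g^i\in\partial\varphi_0(y^i)$ be the conditional mean of $\hat g^i$. Set
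$$
\xi^i=\hat g^i-g^i,\qquad \xi=\sum_i\theta_i\xi^i,\qquad g=v-\xi,\qquad V=\sum_i\theta_i\|y^i-x\|^2 .
$$
By induction, $s:=s^{m+1}=\sum_i\theta_i\hat g^i$. The $\xi^i$ are martingale differences, so $\E\xi=0$ and $\E\|\xi\|^2\le G^2\sum_i\theta_i^2\le2G^2/m$. This gives the first two conditions in \eqref{eq:step}.

Since $v-s\in\partial\psi(y)$, we have for every $z$
$$
\psi(z)\ge\psi(x)+\ip{v-s}{z-x}-\eta',\qquad \eta':=\psi(x)-\psi(y)-\ip{v-s}{x-y}.
$$
Next, average the inequalities \eqref{eq:approx} for $g^i\in\partial\varphi_0(y^i)$, and use $\sum_i\theta_i\varphi_0(y^i)\ge\varphi_0(x)-\rho V/2$. The result is
$$
\varphi_0(z)\ge\varphi_0(x)+\ip{s-\xi}{z-x}-\frac\rho2\|z-x\|^2-\eta'',\qquad \eta'':=\sum_i\theta_i\ip{g^i}{y^i-x}+\rho V .
$$
Hence $g\in\partial_\eta\varphi(x)$ with $\eta=\eta'+\eta''$. Taking $z=x$ shows that $\eta\ge0$.

To estimate $\eta$, let $\tilde\psi=\psi+\frac1{2\lambda}\|\cdot-c\|^2$ and $\chi(t)=\min_z\{\ip tz+\tilde\psi(z)\}$. The gradient $\nabla\chi(t)=P_\lambda\psi(c-\lambda t)$ is $\lambda$-Lipschitz. With $W_i=i(i+1)/2$, it follows that
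\begin{align*}
W_i\chi(s^{i+1})&\ge W_i\chi(s^i)+i\ip{y^i}{\hat g^i-s^i}-\lambda\|\hat g^i-s^i\|^2\\
&=W_{i-1}\chi(s^i)+i\big(\ip{\hat g^i}{y^i}+\tilde\psi(y^i)\big)-\lambda\|\hat g^i-s^i\|^2 .
\end{align*}
Summing over $i$ and dividing by $W_m$, we obtain
\begin{equation}\label{eq:da}
\sum_i\theta_i\big(\ip{\hat g^i}{y^i}+\tilde\psi(y^i)\big)\le\ip sy+\tilde\psi(y)+\frac\lambda2Q,\qquad Q:=\frac2{W_m}\sum_i\|\hat g^i-s^i\|^2 .
\end{equation}
Each $s^i$ is zero or an average of oracle answers, so $\E Q\le16G^2/m$. Moreover,
$$
\sum_i\theta_i\tilde\psi(y^i)\ge\tilde\psi(x)+\frac V{2\lambda}\ge\tilde\psi(x)+\rho V,
\qquad
\tilde\psi(x)-\tilde\psi(y)+\ip s{x-y}=\eta'+\frac{\|x-y\|^2}{2\lambda}.
$$
Let $Z=2\lambda\eta+\|x-y\|^2$, and let $p=P_\lambda\varphi(c)$, which is not random. Substituting the last two relations in \eqref{eq:da} gives
\begin{equation}\label{eq:Z}
Z\le\lambda^2Q-2\lambda\sum_i\theta_i\ip{\xi^i}{y^i-p}+2\lambda\ip\xi{x-p}.
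\end{equation}
We have $x+\lambda g-c=x-y-\lambda\xi$. Thus Lemma \ref{lem:BR} and Proposition \ref{prop:moreau} yield
$$
\|x-p\|\le\sqrt{2\lambda\eta}+2\|x-y\|+2\lambda\|\xi\|\le\sqrt{5Z}+2\lambda\|\xi\| .
$$
The last term of \eqref{eq:Z} is therefore at most $Z/2+14\lambda^2\|\xi\|^2$, and the middle term has mean zero. Consequently
$$
\E Z\le2\lambda^2(16+28)G^2/m\le\lambda^2\nu^2 .
$$
Since $x-c+\lambda v=x-y$, the last two conditions in \eqref{eq:step} follow.
\end{proof}

\section{The algorithm and its analysis}\label{sec:alg}

Throughout this section $f$ has a $G$-oracle, $0\in\partial f(\bar x)$ and $0<\gamma\le1/(2\rho)$. This range contains the parameters $\gamma$ used in \cite{SMLS}, and we adopt the hypothesis of that paper.

\begin{description}
\item[\sc Assumption 1:] $e_\gamma f$ is convex on $B[\bar x,\delta]$, where $\delta>0$.
\end{description}

We use it only through the following consequence, a quantitative form of one implication in \cite{KMP}:
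\begin{equation}\label{eq:vc}
f(y)\ge f(p)+\ip a{y-p}\quad\text{if } y,p\in B[\bar x,\delta/2],\ a\in\partial f(p),\ \gamma\|a\|\le\delta/2 .
\end{equation}
To see this, note that $y+\gamma a$ and $p+\gamma a$ lie in $B[\bar x,\delta]$ and that $P_\gamma f(p+\gamma a)=p$. Hence
$$
f(y)+\tfrac\gamma2\|a\|^2\ge e_\gamma f(y+\gamma a)\ge e_\gamma f(p+\gamma a)+\ip a{y-p}=f(p)+\tfrac\gamma2\|a\|^2+\ip a{y-p}.
$$
In particular, $\bar x$ minimizes $f$ on $B[\bar x,\delta/2]$.

The algorithm will be applied both to $f$ and to regularizations of $f$. We therefore state it for any function $\varphi$ with a $G$-oracle. It takes a compact convex set $C$ and positive integers $m_k$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1}
\smallskip\hrule
\begin{description}
\item[\sc Initialization:] Take $x^0=w^0\in C$ and set $\alpha=\gamma/64$.
\item[\sc Iterative step:] For $k=1,2,\dots$
\item[(a)] Set $c^k=\big((k-1)x^{k-1}+w^{k-1}\big)/k$ and $\lambda_k=\alpha/k$.
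\item[(b)] Compute $(x^k,v^k)$ by Lemma \ref{lem:inner}, with center $c^k$, parameter $\lambda_k$ and $m_k$ calls.
\item[(c)] Set $w^k=\Pi_C(w^{k-1}-\alpha v^k)$.
\end{description}
\hrule\medskip

Let $\E_k$ denote expectation conditional on the iterations before the $k$-th. By Lemma \ref{lem:inner}, the algorithm is well defined. For $k\ge1$ there are $\eta_k$ and $g^k\in\partial_{\eta_k}\varphi(x^k)$ such that \eqref{eq:step} holds for $\E_k$, with $\nu_k=10G/\sqrt{m_k}$.

We analyze the algorithm under the following condition on $\varphi$, $C$ and a point $x^*$.

\begin{description}
\item[\sc Condition (H):] We have $x^*\in C$ and $0\in\partial\varphi(x^*)$. There are positive numbers $\ell\ge\diam C$ and $\Delta\ge65\ell$ such that
\begin{equation}\label{eq:H}
\varphi(y)\ge\varphi(p)+\ip a{y-p}\quad\text{if } y,p\in B[x^*,\Delta],\ a\in\partial\varphi(p),\ \gamma\|a\|\le\Delta .
\end{equation}
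\end{description}

Suppose that $\|x^0-\bar x\|\le R\le\delta/300$ and $C=B[x^0,R]$. By \eqref{eq:vc}, Condition (H) then holds for $\varphi=f$ at every stationary point $x^*\in C$, with $\ell=2R$ and $\Delta=130R$.

The points $x^k$ may leave the ball on which \eqref{eq:H} is valid. For this reason we measure progress by
$$
M(x):=\varphi(x)-\varphi(x^*)+\frac8\gamma\dist(x,C)^2 .
$$

\begin{lemma}\label{lem:cut}
Assume (H).
\begin{description}
\item[\rm(i)] For every $x$ we have $\varphi(x)-\varphi(x^*)\ge-\dist(x,C)^2/\gamma$, and hence $M(x)\ge|\varphi(x)-\varphi(x^*)|$. If $x\notin B[x^*,\Delta]$, then also $M(x)\ge\|x-x^*\|^2/\gamma$.
\item[\rm(ii)] Let $g\in\partial_\eta\varphi(x)$ and $b=\sqrt{2\gamma\eta}$. If $\|x-x^*\|+b\le\Delta$ and $\gamma\|g\|+b\le\Delta$, then
$$
\varphi(y)\ge\varphi(x)+\ip g{y-x}-\eta-\frac b\gamma\|y-x\|\qquad\forall y\in B[x^*,\Delta].
$$
\end{description}
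\end{lemma}

\begin{proof}
(i) On $B[x^*,\Delta]$ we have $\varphi\ge\varphi(x^*)$ by \eqref{eq:H}. Outside this ball,
$\dist(x,C)\ge\|x-x^*\|-\ell\ge\|x-x^*\|/2$. Weak convexity then gives
$$
\varphi(x)-\varphi(x^*)\ge-\frac{\|x-x^*\|^2}{4\gamma}\ge-\frac{\dist(x,C)^2}\gamma ,
$$
and so $M(x)\ge7\dist(x,C)^2/\gamma\ge\|x-x^*\|^2/\gamma$.

(ii) Let $p=P_\gamma\varphi(x+\gamma g)$ and $a=g+(x-p)/\gamma\in\partial\varphi(p)$. Lemma \ref{lem:BR} gives $\|x-p\|\le b$, so \eqref{eq:H} applies to $(p,a)$. Bounding $\varphi(p)$ from below by \eqref{eq:approx}, we obtain
$$
\varphi(y)\ge\varphi(x)+\ip g{y-x}-\eta+\frac1\gamma\ip{x-p}{y-x}+\Big(\frac1\gamma-\frac\rho2\Big)\|x-p\|^2 .
$$
The last term is nonnegative, and the claim follows.
\end{proof}

The next lemma takes the place of the Fej\'er inequality in \cite{SMLS}. For $k\ge1$ define
$$
d^k=k(x^k-c^k),\qquad D_k=\frac1k\sum_{i=1}^k\|d^i\|,\qquad \bar w^k=\frac1k\sum_{i=0}^{k-1}w^i\in C,
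$$
$$
\omega_k=\max\big\{\|\bar w^k-x^*\|,\ \|\bar w^k-w^{k-1}\|\big\}\le\ell,
$$
$$
\Psi_k=\alpha k\big(\varphi(x^k)-\varphi(x^*)\big)+\frac k8D_k^2+\frac12\|w^k-x^*\|^2,
$$
and put $D_0=0$ and $\Psi_0=\frac12\|x^0-x^*\|^2$. Note that $\omega_k$ is determined before iteration $k$.

\begin{lemma}\label{lem:lyap}
Under (H), for all $k\ge1$ we have $\Psi_k\ge\alpha kM(x^k)+\frac12\|w^k-x^*\|^2\ge0$ and
\begin{equation}\label{eq:lyap}
\E_k\Psi_k\le\Psi_{k-1}+10\alpha^2\nu_k^2+\frac{\alpha\nu_k\omega_k}{2\sqrt k}.
\end{equation}
\end{lemma}

\begin{proof}
Step (a) gives
\begin{equation}\label{eq:tele}
kx^k-(k-1)x^{k-1}=w^{k-1}+d^k .
\end{equation}
Summing these identities, we find $\dist(x^k,C)\le\|x^k-\bar w^k\|\le D_k$. Since $8\alpha/\gamma=1/8$, the first assertion follows from Lemma \ref{lem:cut}(i).

Fix $k$, omit this index from $d^k,D_k,g^k,v^k,\eta_k,\nu_k,\omega_k$, and put
$$
\xi=v-g,\qquad r=d+\alpha v,\qquad u=D+\|d\|,\qquad \zeta=\|r\|+\alpha\|\xi\|,\qquad b=\sqrt{2\gamma\eta}.
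$$
Since $r=k(x^k-c^k+\lambda_kv)$, the conditions \eqref{eq:step} give
\begin{equation}\label{eq:moments}
\max\big\{\E_k\|r\|^2,\ \alpha^2\E_k\|\xi\|^2,\ \alpha k\,\E_k\eta\big\}\le\alpha^2\nu^2,\qquad
\E_k\zeta^2\le4\alpha^2\nu^2,\qquad \E_kb^2\le\frac{128\alpha^2\nu^2}k .
\end{equation}
By \eqref{eq:tele}, $(k-1)(x^k-x^{k-1})=w^{k-1}+d-x^k$. Also $\alpha g=r-d-\alpha\xi$. Therefore
\begin{equation}\label{eq:sizes}
\|x^k-x^*\|\le\omega+u,\qquad (k-1)\|x^k-x^{k-1}\|\le\omega+u,\qquad \gamma\|g\|\le64(u+\zeta).
\end{equation}
Write $F_k=\varphi(x^k)-\varphi(x^*)$. Terms with the factor $k-1$ are omitted when $k=1$. We claim that
\begin{equation}\label{eq:claim}
\alpha\big(kF_k-(k-1)F_{k-1}\big)\le\alpha\ip g{w^{k-1}+d-x^*}+\alpha k\eta+\frac{b\omega}{32}+\frac{u^2+\zeta^2+b^2}{25}.
\end{equation}
The left side equals $\alpha(\varphi(x^k)-\varphi(x^*))+\alpha(k-1)(\varphi(x^k)-\varphi(x^{k-1}))$. We estimate both differences through $g$. By \eqref{eq:tele}, the linear terms and the terms in $\eta$ add up to the first two terms on the right of \eqref{eq:claim}. It remains to bound the other error terms, and we distinguish two cases.

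\textit{Case 1: $64(u+\zeta)+b\le64\ell$.} By \eqref{eq:sizes}, we have $\|x^k-x^*\|+b\le65\ell$ and $\gamma\|g\|+b\le64\ell$. For $k\ge2$ we also have $\|x^{k-1}-x^*\|\le2(\omega+u)\le4\ell$. Thus Lemma \ref{lem:cut}(ii) applies at $x^k$, with $y=x^*$ and with $y=x^{k-1}$. The remaining error is at most
$$
\frac{2\alpha b}\gamma(\omega+u)\le\frac{b\omega}{32}+\frac{b^2+u^2}{64}.
$$

\textit{Case 2: $64(u+\zeta)+b>64\ell$.} Now $\omega\le\ell<u+\zeta+b/64$, and we use only \eqref{eq:approx}. By \eqref{eq:sizes} and $\alpha\rho\le1/128$, the remaining error is at most
$$
\alpha\rho(\omega+u)^2\le\frac{(2u+\zeta+b/64)^2}{128}\le\frac{u^2+\zeta^2+b^2}{25},
$$
where the last step is the Cauchy--Schwarz inequality. This proves \eqref{eq:claim}.

Step (c) and the inclusion $x^*\in C$ give
$$
\alpha\ip v{w^{k-1}-x^*}\le\tfrac12\|w^{k-1}-x^*\|^2-\tfrac12\|w^k-x^*\|^2+\tfrac12\alpha^2\|v\|^2 .
$$
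In addition,
$$
\tfrac12\alpha^2\|v\|^2+\alpha\ip vd=\tfrac12\|r\|^2-\tfrac12\|d\|^2,\qquad
-\alpha\ip\xi d\le\tfrac1{10}\|d\|^2+\tfrac52\alpha^2\|\xi\|^2 .
$$
As in the classical proof of Hardy's inequality, the identity $\|d\|=kD-(k-1)D_{k-1}$ implies
$$
kD^2-(k-1)D_{k-1}^2\le2D\|d\|-D^2 .
$$
Combining these relations with \eqref{eq:claim} and $g=v-\xi$, we arrive at
\begin{align*}
\Psi_k-\Psi_{k-1}\le{}&\Big[-\tfrac25\|d\|^2+\tfrac18\big(2D\|d\|-D^2\big)+\tfrac1{25}(D+\|d\|)^2\Big]\\
&+\tfrac12\|r\|^2+\tfrac52\alpha^2\|\xi\|^2+\alpha k\eta+\tfrac1{25}(\zeta^2+b^2)\\
&+\tfrac1{32}b\omega-\alpha\ip\xi{w^{k-1}-x^*}.
\end{align*}
The bracket equals $-0.36\|d\|^2+0.33D\|d\|-0.085D^2$. It is nonpositive because $0.33^2<4\cdot0.36\cdot0.085$. By \eqref{eq:moments}, the second line has conditional mean at most $(4+132/25)\alpha^2\nu^2\le10\alpha^2\nu^2$. Finally, $\E_kb\le16\alpha\nu/\sqrt k$ and $\E_k\xi=0$. This gives \eqref{eq:lyap}.
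\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under (H), Algorithm 1 with $m_k\equiv m$ satisfies, for every $K\ge1$,
\begin{equation}\label{eq:rate}
\E\,|\varphi(x^K)-\varphi(x^*)|\le\E M(x^K)\le64\left(\frac{\|x^0-x^*\|^2}{\gamma K}+\frac{\gamma G^2}m\right).
\end{equation}
In particular, let Assumption 1 hold, let $\|x^0-\bar x\|\le R\le\delta/300$, and let $0<\epsilon\le\min\{R^2/\gamma,\gamma G^2\}$. Apply the algorithm to $f$ with
$$
C=B[x^0,R],\qquad K=\Big\lceil\frac{128R^2}{\gamma\epsilon}\Big\rceil,\qquad m=\Big\lceil\frac{128\gamma G^2}\epsilon\Big\rceil .
$$
Then $\E|f(x^K)-f(\bar x)|\le\epsilon$, and the number of oracle calls is at most $(129\,GR/\epsilon)^2$.
\end{theorem}

\begin{proof}
Let $\nu=10G/\sqrt m$ and $S=\max_{0\le k\le K}\E\Psi_k$. By \eqref{eq:lyap} and $\omega_k\le\ell$, the number $S$ is finite. For $k\le K$ we have $\E\|w^k-x^*\|\le\sqrt{2S}$, and hence $\E\omega_k\le2\sqrt{2S}$. Summing \eqref{eq:lyap} and using $\sum_{k\le K}k^{-1/2}\le2\sqrt K$, we get
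$$
S\le\tfrac12\|x^0-x^*\|^2+10\alpha^2\nu^2K+2\alpha\nu\sqrt{2SK}\le\tfrac12\|x^0-x^*\|^2+14\alpha^2\nu^2K+\tfrac12S .
$$
Thus $\alpha K\,\E M(x^K)\le S\le\|x^0-x^*\|^2+28\alpha^2\nu^2K$. Since $28\alpha\nu^2\le64\gamma G^2/m$, this proves the second inequality in \eqref{eq:rate}. The first is Lemma \ref{lem:cut}(i).

For the last assertion take $x^*=\bar x$. The restriction on $\epsilon$ gives $K\le129R^2/(\gamma\epsilon)$ and $m\le129\gamma G^2/\epsilon$, and the algorithm makes $Km$ calls.
\end{proof}

\begin{remark}\label{rem:opt}
The bound is optimal up to its absolute constant. There is an absolute $c>0$ such that, for $\epsilon\le cGR$ and in sufficiently high dimension, minimizing a convex $G$-Lipschitz function over a ball of radius $R$ to accuracy $\epsilon$ requires at least $cG^2R^2/\epsilon^2$ calls in the worst case. This holds even for randomized methods with exact subgradients and function values \cite{NY,WS}. If $\psi$ is the indicator of the ball, these problems satisfy Assumption 1 for all $\gamma$ and $\delta$.
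\end{remark}

With growing $m_k$, the whole sequence converges. The proof compares the Lyapunov functions of different solutions, as Jang and Ryu \cite{JR} did for Nesterov's method.

\begin{theorem}\label{thm:conv}
Let Assumption 1 hold and $\|x^0-\bar x\|\le R\le\delta/300$. Apply Algorithm 1 to $f$ with $C=B[x^0,R]$, and suppose that $\sum_km_k^{-1}<\infty$ and $\sum_k(km_k)^{-1/2}<\infty$. Then, almost surely, $\{x^k\}$ converges to a local minimizer of $f$ and $\sup_{k\ge1}k|f(x^k)-f(\bar x)|<\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:vc}, the set $X=\{x\in C:f(x)=f(\bar x)\}$ consists of local minimizers, and (H) holds at each of them. Choose a finite set $X_0\subset X$ with the same affine hull as $X$. For each $x^*\in X_0$, the error terms in \eqref{eq:lyap} are bounded by a deterministic summable sequence. Adding the tails of this series to $\Psi_k$ gives a nonnegative supermartingale. Hence, almost surely, $\Psi_k$ converges for every $x^*\in X_0$. Fix such an outcome.

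By Lemmas \ref{lem:cut}(i) and \ref{lem:lyap}, we have $\Psi_k\ge\alpha k|f(x^k)-f(\bar x)|$ and $\Psi_k\ge(\frac18-\frac1{64})kD_k^2$. This proves the rate and shows that $x^k-\bar w^k\to0$. Therefore $\{x^k\}$ is bounded and, by lower semicontinuity, its cluster points lie in $X$.

For $x',x''\in X_0$, the difference of the two corresponding functions $\Psi_k$ is $\ip{w^k}{x''-x'}$ plus a constant. So this sequence converges, and then so do $\ip{\bar w^k}{x''-x'}$ and $\ip{x^k}{x''-x'}$. The difference of two cluster points of $\{x^k\}$ is thus both parallel and orthogonal to the affine hull of $X$. It must vanish.
\end{proof}

Before turning to stationarity, we comment on the hypotheses and on the choice of algorithm.

\begin{remark}
The bound $G$ is needed only near $\bar x$. Indeed, \eqref{eq:vc} is unaffected if the indicator of $B[x^0,\delta]$ is added to $\psi$.

Weak convexity, on the other hand, cannot be dropped. If $\gamma G\ge\delta$, the function $f(x)=\min\{G\|x-\bar x\|,\delta^2/(2\gamma)\}$ has the convex envelope $\|x-\bar x\|^2/(2\gamma)$ on $B[\bar x,\delta]$. Yet $f$ is constant outside a ball of radius $\delta^2/(2\gamma G)$. By comparison of volumes, a deterministic method that knows only $\bar x\in B[x^0,R]$ must try at least $(2\gamma GR/\delta^2)^n$ points to be sure of meeting that ball.
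\end{remark}

\begin{example}\label{ex:sub}
Fix $\rho=1$, $\gamma=\delta=1/2$, $G=3$ and $0<R\le\delta/300$. Let $T\ge1/R$ be an integer, and consider any stepsizes $R/4\ge\beta_0\ge\dots\ge\beta_{T-1}>0$. We construct a $G$-Lipschitz, $\rho$-weakly convex $f:\R^2\to\R$ satisfying Assumption 1, and a point $x^0\in B[\bar x,R]$, such that every run of the subgradient method $x^{k+1}\in x^k-\beta_k\partial f(x^k)$ satisfies
\begin{equation}\label{eq:lower}
f(x)-f(\bar x)\ge\frac{R^{4/3}}{10\,T^{1/3}}\qquad\forall x\in\operatorname{conv}\{x^0,\dots,x^T\}.
\end{equation}

Put $\tau=R/2$ and $s=(\tau/(6T))^{1/3}$, so that $s^2\le R/2$. Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-1/2$ otherwise. Define
$$
h(t,y)=s(|t-\tau|-\tau)+|y|,\qquad q(t,y)=2|y|-H(t)-\frac{s^2}2,\qquad f=\max\{h,q\}.
$$
Then $f$ is $1$-weakly convex and $3$-Lipschitz. Since $H(t)+s^2/2\ge st$, we have $q(t,0)\le-st\le h(t,0)$. So $f\ge h$, with equality on the axis $y=0$, and $\bar x=(\tau,0)$ is a global minimizer. The map $P_\gamma h$ sends the strip $|y|\le1/2$ into that axis. Hence $e_\gamma f=e_\gamma h$ on the strip. As $h$ is convex, Assumption 1 holds.

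Let $N$ be the number of indices with $\beta_k\ge s^2$. Set $b_N=s^2$ and $b_k=2\beta_k-b_{k+1}$ for $k<N$. Because the stepsizes are nonincreasing, backward induction gives $s^2\le b_k\le2\beta_k-s^2$ for $k<N$. Take $x^0=(0,b_0)$. Since $b_0\le R/2$, this point lies in $B[\bar x,R]$. At a point $(0,y)$ with $|y|\ge s^2$, only $q$ is active and $\nabla f=(0,2\operatorname{sign}y)$. Therefore $x^k=(0,(-1)^kb_k)$ for $k\le N$.

Write $x^k=(t_k,y_k)$. For $k\ge N$ the stepsizes are smaller than $s^2$. The second component of a subgradient has modulus at most $2$, and it has the sign of $y$ when $y\ne0$. It follows that $|y_k|\le2s^2$ for $k\ge N$. If $|t_k|\le1$ and $q$ is active at such an iterate, then $(t_k-s)^2/2\le|y_k|$, so $|t_k|\le3s$. Thus, as long as $|t_k|\le1$, the first component of every subgradient at $x^k$ has modulus at most $3s$. By induction, $|t_k|\le3s^3T=\tau/2$ for all $k\le T$. On the convex hull of the iterates we conclude that $f-f(\bar x)\ge h-h(\bar x)\ge s\tau/2$, which implies \eqref{eq:lower}.
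\end{example}

Our last theorem concerns the quantity $\|z-P_\gamma f(z)\|=\gamma\|\nabla e_\gamma f(z)\|$, the length of an exact proximal step. We first record the effect of quadratic growth, using a standard restart scheme.

\begin{lemma}\label{lem:restart}
Assume (H), and suppose that $\varphi(y)\ge\varphi(x^*)+\|y-x^*\|^2/(2\Lambda)$ on $B[x^*,\Delta]$, where $\Lambda\ge\gamma$. Then
\begin{equation}\label{eq:growth}
\|x-x^*\|^2\le2\Lambda M(x)\qquad\forall x\in\R^n .
\end{equation}
For $0<\epsilon\le\ell^2/(2\Lambda)$, a point $x$ with $\E M(x)\le\epsilon$ can be computed with
$$
\mathcal{O}\Big(\frac{\Lambda G^2}\epsilon+\frac\Lambda\gamma\log\frac{\ell^2}{\Lambda\epsilon}\Big)
$$
oracle calls.
\end{lemma}

\begin{proof}
Inequality \eqref{eq:growth} holds on $B[x^*,\Delta]$ by hypothesis, and outside this ball by Lemma \ref{lem:cut}(i).

Let $\epsilon_i=2^{-i}\ell^2/(2\Lambda)$. For $i=1,2,\dots$, run Algorithm 1 with $K=\lceil512\Lambda/\gamma\rceil$ and $m=\lceil128\gamma G^2/\epsilon_i\rceil$. Start the first run anywhere in $C$, and start each later run at the projection of the previous output onto $C$. Suppose that the mean squared distance from the $i$-th starting point to $x^*$ is at most $2\Lambda\epsilon_{i-1}$, as it is for $i=1$. By \eqref{eq:rate}, the $i$-th output satisfies $\E M\le\epsilon_i$. By \eqref{eq:growth}, the supposition then holds for $i+1$.

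Stop at the first $i\ge1$ with $\epsilon_i\le\epsilon$. Then $\epsilon_i\ge\epsilon/2$ and $i\le\log_2(\ell^2/(\Lambda\epsilon))$. Adding the costs of the runs gives the bound.
\end{proof}

As in \cite{AZ,DD18}, we now use geometrically increasing regularization. Here we keep only the latest center, and the errors of the stages add in squares.

\begin{theorem}\label{thm:stat}
Let Assumption 1 hold and $\|x^0-\bar x\|\le R\le\delta/5000$. Let $0<\epsilon<R/\gamma$, $0<\kappa\le1$ and $J=\lceil\log_2(R/(\gamma\epsilon))\rceil$. With
\begin{equation}\label{eq:statcost}
\mathcal{O}\Big(\frac{G^2J^2}{\kappa\epsilon^2}+\frac R{\gamma\epsilon}\log\frac{2J}\kappa\Big)
\end{equation}
oracle calls, one can compute a point $z$ such that $\|\nabla e_\gamma f(z)\|\le2\epsilon$ with probability at least $1-\kappa$. For an exact oracle, the method with $\kappa=1$ is deterministic and always succeeds.
\end{theorem}

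\begin{proof}
Put $\Lambda_j=2^{J-j}\gamma$ for $0\le j\le J$, so that $R/\epsilon\le\Lambda_0<2R/\epsilon$. Start from $z^0=x^0$. Given $z^j$, let
$$
\varphi_j=f+\frac1{2\Lambda_j}\|\cdot-z^j\|^2,\qquad C_j=B[z^j,2\Lambda_j\epsilon].
$$
For $j<J$, let $z^{j+1}$ be the output of the procedure of Lemma \ref{lem:restart} for $\varphi_j$ and $C_j$, with $\Lambda=\Lambda_j$, $\ell=4\Lambda_j\epsilon$ and accuracy $\kappa\Lambda_j\epsilon^2/(2J)$. Return $z=z^J$. Summing the costs over $j$ gives \eqref{eq:statcost}.

We first check when the lemma applies. Suppose that $\|z^j-\bar x\|\le13R$, and let $p^j$ minimize $\varphi_j$ on $B[\bar x,\delta/2]$. Since $f(p^j)\ge f(\bar x)$ and $\varphi_j(p^j)\le\varphi_j(\bar x)$, we have $\|p^j-z^j\|\le\|\bar x-z^j\|$. Hence $\|p^j-\bar x\|\le26R$, so $p^j$ is an interior point and
$$
a^j:=(z^j-p^j)/\Lambda_j\in\partial f(p^j),\qquad \gamma\|a^j\|\le13R,\qquad \|a^0\|\le R/\Lambda_0\le\epsilon .
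$$
Thus \eqref{eq:vc} applies to $(p^j,a^j)$. The identity
\begin{equation}\label{eq:ident}
\varphi_j(y)-\varphi_j(p^j)=f(y)-f(p^j)-\ip{a^j}{y-p^j}+\frac{\|y-p^j\|^2}{2\Lambda_j}
\end{equation}
then shows that $p^j$ is unique and that the growth condition of Lemma \ref{lem:restart} holds on $B[p^j,\delta/8]\subset B[\bar x,\delta/2]$.

Next, let $p\in B[p^j,\delta/8]$ and $a\in\partial\varphi_j(p)$ with $\gamma\|a\|\le\delta/8$. Then $a'=a-(p-z^j)/\Lambda_j$ belongs to $\partial f(p)$, and $\gamma\|a'\|\le\delta/4+13R\le\delta/2$. By \eqref{eq:vc} and convexity of the quadratic term, \eqref{eq:H} holds for $\varphi_j$ at $p^j$ with $\Delta=\delta/8$. Also $65\ell\le520R\le\Delta$. Finally, $p^j\in C_j$ whenever $\|a^j\|\le2\epsilon$. In that case Lemma \ref{lem:restart} applies with $x^*=p^j$, and we denote the corresponding function $M$ by $M_j$.

Define recursively the events $A_j=\{\sum_{i<j}Y_i\le\epsilon^2/2\}$, where $Y_j=M_j(z^{j+1})/\Lambda_j$ on $A_j$ and $Y_j=0$ elsewhere. We show by induction that on $A_j$
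\begin{equation}\label{eq:ind}
\|z^j-\bar x\|\le R+3\epsilon\sum_{i<j}\Lambda_i\le13R,\qquad \|a^j\|^2\le\epsilon^2+4\sum_{i<j}Y_i\le3\epsilon^2 .
\end{equation}
These bounds also ensure that $Y_j$ is well defined and nonnegative, so that $A_{j+1}\subset A_j$.

For $j=0$ the bounds have been verified. Suppose that they hold for $j$ and that $A_{j+1}$ occurs. By \eqref{eq:growth}, $\|z^{j+1}-p^j\|^2\le2\Lambda_j^2Y_j\le\Lambda_j^2\epsilon^2$. Hence $\|z^{j+1}-z^j\|\le3\Lambda_j\epsilon$, which gives the first bound for $j+1$. From \eqref{eq:vc} and \eqref{eq:ident} we then have
\begin{align*}
f(p^{j+1})&\ge f(p^j)+\ip{a^j}{p^{j+1}-p^j}\ge f(z^{j+1})+\ip{a^j}{p^{j+1}-z^{j+1}}-\Lambda_jY_j,\\
f(z^{j+1})&\ge f(p^{j+1})+\ip{a^{j+1}}{z^{j+1}-p^{j+1}}.
\end{align*}
Add these inequalities and use $z^{j+1}-p^{j+1}=\frac12\Lambda_ja^{j+1}$. We obtain $\ip{a^{j+1}-a^j}{a^{j+1}}\le2Y_j$, and therefore $\|a^{j+1}\|^2\le\|a^j\|^2+4Y_j$. This completes the induction.

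Since $\Lambda_J=\gamma$, Proposition \ref{prop:moreau} gives $a^J=\nabla e_\gamma f(z^J)$ on $A_J$. By \eqref{eq:ind}, the method succeeds on this event. Lemma \ref{lem:restart}, applied conditionally on the earlier stages, gives $\E Y_j\le\kappa\epsilon^2/(2J)$. By Markov's inequality, $A_J$ has probability at least $1-\kappa$. For an exact oracle and $\kappa=1$, the bounds $Y_j\le\epsilon^2/(2J)$ hold without expectation, so $A_J$ always occurs.
\end{proof}

\section{Conclusions}\label{sec:concl}

For a weakly convex function, local convexity of the Moreau envelope yields the optimal subgradient complexity of convex minimization, with or without noise. The subgradient method with nonincreasing stepsizes does not attain this complexity, while an extrapolated proximal algorithm with parameters of order $\gamma/k$ does. Under the same assumption, the cost of stationarity falls from $\epsilon^{-4}$ to $\epsilon^{-2}\log^2(1/\epsilon)$.

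The results are local, and the algorithm uses the values of $\gamma$, $G$ and $R$. We have not tried to optimize the numerical constants. We do not know whether the squared logarithm in Theorem \ref{thm:stat} can be reduced.

\end{document}
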